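# Sign Changes, Bias Bounds and Confidence Limits for a Density and Its Modes

Claude

*Autonomous unpublished manuscript*

## Abstract

Bias correction lowers the order of the bias of a kernel density estimate, but does not tell how much bias remains. We study what can be said with confidence about a continuous density on the line whose $k$th derivative changes sign at most $N$ times. The integers $k\ge2$ and $N$ are given. The locations of the sign changes are unknown, and no bound on any derivative is assumed.

One confidence set, valid for every sample size $n$, yields a band for the density and upper limits for its maximum and its number of modes. We show that these limits are nearly optimal at each density of the class that has a finite moment of some positive order. With probability at least the confidence level (taken above $3/4$), and up to a factor $1+o(1)$, they are as tight as the median limits of any valid procedure using a sample of size $cn/\log^3 n$. Here $c>0$ may depend on the density.

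Suppose that the true density has a bounded continuous $k$th derivative with $s$ sign changes. Then its maximum has a consistent upper confidence limit if and only if

$$N-s<2\lfloor k/2\rfloor .$$

The proof uses an inequality for windows with fewer than $k$ sign changes. In such a window, the bias left after correction is bounded by the expected $k$th order partial derivatives of the original estimate in location and bandwidth.

*Abbreviated title.* Bias Bounds.

*AMS 2020 subject classification.* Primary 62G07. Secondary 62G15.

*Key words and phrases.* Bias correction, confidence band, height of a mode, higher order kernel, shape restriction, sign changes.

## 1 Introduction

A density estimate is often drawn in order to see how many modes there are and how high they rise. These features are easily distorted by smoothing. For a random sample $X_1,\dots,X_n$ from a density $f$, the kernel estimate is

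$$\hat f_h(x)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{x-X_i}h\Big).\tag{1.1}$$

Fan and Hu (1992) stressed that a good choice of $h$ does not remove the distortion. They corrected it by a Taylor expansion in the bandwidth,

$$\hat f_b(x)=\sum_{j=0}^{k-1}\frac{(-h)^j}{j!}\frac{\partial^j}{\partial h^j}\hat f_h(x).\tag{1.2}$$

They showed that (1.2) is the kernel estimate based on

$$W_k(u)=\sum_{l=0}^{k-1}\binom k{l+1}u^lK^{(l)}(u)/l!,$$

and that $W_k$ has integral one and vanishing moments of orders $1,\dots,k-1$. For smooth $f$ the remaining bias is $O(h^k)$, but the constant is unknown. Thus one still cannot say how high a mode may be.

Some assumption is needed. Donoho (1988) showed that, without one, the number of modes and similar functionals have only lower confidence limits. Low (1997) showed that confidence intervals cannot adapt to unknown smoothness. Calonico, Cattaneo and Farrell (2018) obtain accurate intervals from bias-corrected estimates when enough smoothness is available. Adaptive bands exist under self-similarity conditions; see Giné and Nickl (2010), Bull (2012) and Patschkowski and Rohde (2019). Armstrong (2021) proved, however, that the self-similarity constant must be supplied by the user.

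Shape restrictions need no such constant. Hengartner and Stark (1995) give bands for densities with a bounded number of modes, but this assumption leaves the height of a mode unbounded. Dümbgen (2003) gives optimal bands for monotone and convex curves. For the same two classes, Cai, Low and Xia (2013) construct intervals that are optimal, up to a constant, at each individual function. Both classes are convex sets, and neither describes a density with several peaks.

We assume only a bound on the number of sign changes of $f^{(k)}$. Restrictions of this kind were studied for regression by Mammen (1991). The resulting classes are not convex, and they allow several modes at unknown places. We prove that the confidence set based on the probabilities of intervals is optimal for local features at each density, up to logarithmic factors in the sample size and under a weak tail condition. We then determine exactly at which smooth densities the maximum can be bounded. To our knowledge, neither result has been published for these classes.

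Section 2 states and discusses the results. Section 3 contains the proofs.

## 2 Main Results

Fix an integer $k\ge2$. Let $f$ be continuous on an interval $J$. We say that $f^{(k)}$ has *at most $N$ sign changes on $J$* if there is a nonzero real polynomial $\pi$ of degree at most $N$ such that

$$(-1)^k\int f\,(\pi\varphi)^{(k)}\ge0\tag{2.1}$$

for every nonnegative $\varphi\in C^k(\mathbb R)$ with compact support in $J$. We call $\pi$ a *sign polynomial*. For $f\in C^k$ this is the usual notion. On an open interval, (2.1) says that $\pi f^{(k)}\ge0$ as a distribution, which is a local property. A factor of $\pi$ with no zero in $J$ may be replaced by its sign.

If $\pi=1$ on an open interval, $f$ is called *$k$-convex*, and if $\pi=-1$, *$k$-concave*. A $k$-convex function has a convex derivative of order $k-2$, and hence at most $k$ intervals of monotonicity.

Let $\mathcal F=\mathcal F_{k,N}$ be the class of continuous densities whose $k$th derivative has at most $N$ sign changes on $\mathbb R$. Each member has at most $k(N+1)$ intervals of monotonicity and attains its maximum. A *mode* is a strict local maximum. A confidence statement is *honest* if it is correct with probability at least $1-\alpha$ under every $f\in\mathcal F$.

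We begin with the bias. Take the second order kernel $K(u)=c_k(1-u^2)_+^{k+1}$, where $c_k$ is a normalizing constant. For $0\le j\le k$ put

$$b_j=h^k\frac{\partial^k}{\partial x^{k-j}\,\partial h^j}E\hat f_h(x)=(-1)^k\int f(x+hu)\{u^jK(u)\}^{(k)}\,du.\tag{2.2}$$

Differentiating (1.1) gives an unbiased estimate of each $b_j$. Taylor's theorem expresses the bias of (1.2) through a derivative at an unknown bandwidth between $0$ and $h$. With few sign changes, the derivatives at $h$ itself suffice.

**Theorem 1.** *Let $f$ be continuous, and let $f^{(k)}$ have at most $q\le k-1$ sign changes on $[x-h,x+h]$. Then*

$$|E\hat f_b(x)-f(x)|\le C\sum_{j=0}^q|b_j|,\tag{2.3}$$

*where $C$ depends only on $k$.*

**Remark 1.** The theorem fails for $q=k$. Add to a locally constant density a narrow B-spline of degree $k-1$, and renormalize. On the window the $k$th derivative consists of $k+1$ point masses, so it has at most $k$ sign changes. The value $f(x)$ can be made arbitrarily large while $E\hat f_b(x)$ and all the $b_j$ stay bounded.

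**Remark 2.** Letting $h\to\infty$ in (2.3) shows that the $k$th derivative of a continuous density has at least $k$ sign changes on $\mathbb R$. We therefore take $N\ge k$. All of these sign changes may fall in one window, so Theorem 1 alone does not give honest limits over $\mathcal F$.

We now turn to confidence limits. Write $P_g$ for the distribution with density $g$ and $P_n$ for the empirical distribution. Define

$$\mathcal C_n=\Big\{g\in\mathcal F:\ \big|\sqrt{P_g(B)}-\sqrt{P_n(B)}\big|\le\epsilon_n\ \text{ for all intervals }B\Big\},\qquad \epsilon_n^2=\frac{4\log(32n^2/\alpha)}n.$$

Sets of this type are familiar; see Hengartner and Stark (1995), Davies, Kovac and Meise (2009) and Li *et al.* (2020).

The set $\mathcal C_n$ is honest by the relative deviation inequalities of Vapnik and Chervonenkis (Boucheron, Bousquet and Lugosi (2005), Theorem 5.1). These state that, over a class of sets with shatter coefficients $S(\cdot)$, each of

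$$\sup_B\frac{P_f(B)-P_n(B)}{\sqrt{P_f(B)}}\qquad\text{and}\qquad\sup_B\frac{P_n(B)-P_f(B)}{\sqrt{P_n(B)}}$$

exceeds $t$ with probability at most $4S(2n)e^{-nt^2/4}$. For intervals $S(2n)\le4n^2$. Hence $f\in\mathcal C_n$ with probability at least $1-\alpha$, for every $n$ and every $f\in\mathcal F$.

It follows that these limits are simultaneously honest:

$$\underline f_n(x)=\inf_{g\in\mathcal C_n}g(x),\qquad \overline f_n(x)=\sup_{g\in\mathcal C_n}g(x),\qquad \overline M_n=\sup_x\overline f_n(x),$$

together with $\overline m_n$, the largest number of modes of a member of $\mathcal C_n$. If $\mathcal C_n$ is empty, the model is rejected.

The question is whether another procedure could do much better. Let $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$. For given $f$ and $n$, let $\lambda_n\ge1$ be any number such that

$$P_f\{y:\ f(y)\le e^{-\lambda_n}\max f\}\le1/n.\tag{2.4}$$

Such a number always exists. If $E|X_1|^\gamma<\infty$ for some $\gamma>0$, we may take $\lambda_n=O(\log n)$, because $P_f\{f\le b\}\le2Rb+R^{-\gamma}E|X_1|^\gamma$ for all $b,R>0$.

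Our main result says that any local feature allowed by $\mathcal C_n$ is also a feature of a density that is very hard to distinguish from the truth.

**Theorem 2.** *There is a constant $C$, depending only on $k$ and $N$, with the following property. Let $n\ge3$ and $f,g\in\mathcal C_n$, let $\lambda_n$ satisfy (2.4), and let $x_1,\dots,x_m$ be any points. Put*

$$\delta_n^2=C(\lambda_n+m)\,\frac{\log n\,\log(n/\alpha)}n.\tag{2.5}$$

*Then there are $\tilde g\in\mathcal F$ and $c>0$ such that*

$$H(f,\tilde g)\le\delta_n,\qquad|c-1|\le\delta_n,\qquad g=c\,\tilde g\ \text{ in a neighborhood of each }x_i.$$

The theorem does not say that $g$ itself is close to $f$ in Hellinger distance, since $g-f$ may oscillate many times. The proof removes these oscillations without changing the sign polynomial of $g$.

In the next theorem, $\operatorname{med}_f$ denotes a median under sampling from $f$. A competing procedure must be honest over $\mathcal F$, but it may be designed for the particular $f$ and $x$.

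**Theorem 3.** *Let $\alpha<1/4$, $n\ge3$ and $f\in\mathcal F$. Define $\delta_n$ by (2.5) with $m=k(N+1)$, and suppose that $n'=\lfloor\alpha^2/\delta_n^2\rfloor\ge1$. On the event $f\in\mathcal C_n$, which has probability at least $1-\alpha$, the following statements hold for all competitors based on $n'$ observations.*

*(i) For every $x$ and every honest interval $[\underline T,\overline T]$ for the density at $x$,*

$$(1-\delta_n)\operatorname{med}_f\underline T\ \le\ \underline f_n(x)\ \le\ \overline f_n(x)\ \le\ (1+\delta_n)\operatorname{med}_f\overline T.$$

*(ii) For every honest upper limit $T$ for the maximum of the density, $\overline M_n\le(1+\delta_n)\operatorname{med}_fT$.*

*(iii) For every honest upper limit $T$ for the number of modes, $\overline m_n\le\operatorname{med}_fT$.*

*For fixed $\alpha$ and fixed $f$ with a finite moment of some positive order, $n'$ can be taken of order $n/\log^3n$.*

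**Remark 3.** The benchmark is a local form of the Hellinger modulus of Donoho and Liu (1991), in the spirit of Cai, Low and Xia (2013). The latter authors lose no logarithm for a single point of a monotone or convex curve. Theorem 3 loses logarithms, and we do not claim that the power $3$ is the best. In return it covers every $k\ge2$ and every $N$, all points at once, and features of the modes.

Theorem 3 compares the limits with the best possible ones, but does not say how large they are. For a smooth density there is a sharp dichotomy.

**Theorem 4.** *Fix $\alpha\in(0,1)$. Let $f\in\mathcal F$ have a bounded continuous $k$th derivative with exactly $s$ sign changes.*

*(i) If $N-s<2\lfloor k/2\rfloor$, there are constants $C_f$ and $n_0$ such that, for $n\ge n_0$ and on the event $f\in\mathcal C_n$,*

$$0\le\overline M_n-\max f\le\sup_x\{\overline f_n(x)-\underline f_n(x)\}\le C_f\Big(\frac{\log n}n\Big)^{k/(2k+1)}.$$

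*(ii) If $N-s\ge2\lfloor k/2\rfloor$, then for every $n$, every honest upper limit for the maximum of the density is infinite with probability at least $1-\alpha$ under $f$.*

*(iii) Suppose that $N-s<2\lfloor k/2\rfloor-2$. Let $J$ be a compact interval such that $f'\ne0$ at its endpoints and $f''\ne0$ at all zeros of $f'$ in $J$. Then for all large $n$, on the event $f\in\mathcal C_n$, every member of $\mathcal C_n$ has the same number of modes in $J$ as $f$.*

The reason is that a large sample shows that $s$ of the $N$ sign changes have been used. A hidden spike requires $2\lfloor k/2\rfloor$ more. If that many are not available, Theorem 1 applies in every short window.

**Example 1.** Let $k=2$, so that $N$ bounds the number of inflection points. If $N=2$ and the truth is normal, the height of the mode is bounded with error $O((\log n/n)^{2/5})$. If $N=4$, no consistent upper limit exists at the normal density. For $N=4$ the same rate is nevertheless attained at every density with a bounded continuous second derivative and four inflection points.

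**Example 2.** Let $k$ be even and $N=2k-1$. Since $s\ge k$ by Remark 2, Theorem 4(i) applies to every member of $\mathcal F$ with a bounded continuous $k$th derivative. The class contains every density $p(x)e^{-x^2/2}$ with $p$ a polynomial of degree less than $k$. Such densities can have $k/2$ modes. If $N$ is raised to $2k$, the conclusion fails at the normal density, for which $s=k$.

## 3 Proofs

Unless stated otherwise, $C$ denotes a constant that depends only on $k$ and may change from line to line. We write $\epsilon=\epsilon_n$ and $\|v\|_B^2=\int_Bv^2$.

If $f,g\in\mathcal C_n$, then $|\sqrt{P_g(B)}-\sqrt{P_f(B)}|\le2\epsilon$ for every interval $B$. Hence

$$|P_g(B)-P_f(B)|\le2\epsilon\big(\sqrt{P_g(B)}+\sqrt{P_f(B)}\big)\le4\epsilon\sqrt{P_f(B)}+4\epsilon^2,\qquad P_g(B)\le2P_f(B)+8\epsilon^2.\tag{3.1}$$

### 3.1 Proof of Theorem 1

Fix an even function $V\in C_c^\infty(-1,1)$ with integral one and vanishing moments of orders $1,\dots,k-1$. Put $V_t(u)=V(u/t)/t$. We prove a slightly more general inequality, which is needed for Theorem 4. Testing a function against a polynomial with the same sign changes is a classical device; see Karlin and Studden (1966).

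**Lemma 3.1.** *Let $\nu\in\{0,2\}$ and $r=k-\nu\ge2$. Let $f$ be any continuous function such that $f^{(k)}$ has at most $q\le r-1$ sign changes on $[x-h,x+h]$. Define $b_j$ by the integral in (2.2). Then, for $0<t\le1/2$,*

$$\Big|\int f(x+hu)(W_r-V_t)^{(\nu)}(u)\,du\Big|\le C\sum_{j=0}^q|b_j|.$$

**Proof.** We may take $x=0$ and $h=1$. For $\psi\in C^\infty[-1,1]$, the function $K\psi$, extended by zero, belongs to $C^k(\mathbb R)$. Put

$$\Lambda(\psi)=(-1)^k\int f\,(K\psi)^{(k)},$$

so that $\Lambda(u^j)=b_j$.

Remove from the sign polynomial all factors that have no zero in $[-1,1]$, and lower $q$ if necessary. The polynomial is then $\pm\pi_q$, where $\pi_j(u)=\prod_{i\le j}(u-z_i)$ and $z_i\in[-1,1]$. Newton's interpolation formula gives

$$\psi=\sum_{j<q}\psi[z_1,\dots,z_{j+1}]\,\pi_j+R\,\pi_q,\qquad R(u)=\psi[z_1,\dots,z_q,u].$$

The function $R$ is smooth, and a divided difference of order $j$ is at most $a_j=\sup|\psi^{(j)}|/j!$ in absolute value. Apply (2.1) to the two nonnegative functions $\varphi=K(a_q\pm R)$. This gives $|\Lambda(R\pi_q)|\le a_q|\Lambda(\pi_q)|$. Therefore

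$$|\Lambda(\psi)|\le\sum_{j\le q}a_j|\Lambda(\pi_j)|\le C\max_{j\le q}a_j\sum_{j\le q}|b_j|.\tag{3.2}$$

Let $\Phi_t$ be the $r$-fold integral of $W_r-V_t$ from $-\infty$. The moments of $W_r-V_t$ of orders $0,\dots,r-1$ vanish, so $\Phi_t=0$ outside $[-1,1]$. On $[-1,1]$ the function $\Phi_t$ is smooth. Its derivatives of orders at most $r-1$ are bounded uniformly in $t$, because $\int|V_t|=\int|V|$.

On each of $[-1,-1/2]$ and $[1/2,1]$, $\Phi_t$ is a polynomial that does not depend on $t$. Since $W_r$ vanishes to order at least $k+2-r$ at $\pm1$, $\Phi_t$ vanishes there to order at least $k+2$. Thus $\psi=\Phi_t/K$ belongs to $C^\infty[-1,1]$, and $a_j\le C$ for $j\le r-1$. Finally, $(K\psi)^{(k)}=(W_r-V_t)^{(\nu)}$, so (3.2) proves the lemma. ∎

Theorem 1 follows on taking $\nu=0$ and letting $t\to0$. ∎

All the kernels in (2.2) and (2.3) are bounded, and Lemma 3.1 does not require a density. Hence there is a constant $A=A(k)\ge1$ such that

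$$|v(y)|\le\frac A{|B|}\int_B|v|\tag{3.3}$$

whenever $v$ is $k$-convex or $k$-concave on a neighborhood of a compact interval $B$ with midpoint $y$.

### 3.2 Proof of Theorem 2

We need two lemmas. In both, $J$ is a compact interval and $\Delta$ is a function on $J$ such that, for some $b,\eta>0$,

$$|\Delta|\le b,\qquad\Big|\int_B\Delta\Big|\le\eta|B|^{1/2}\quad\text{for all intervals }B\subset J.\tag{3.4}$$

Put $\kappa^2=\eta^2\{1+\log_+(b^2|J|/\eta^2)\}$.

**Lemma 3.2.** *If $v$ is monotone and square integrable on an interval $B\subset J$, then $|\int_Bv\Delta|\le2\kappa\|v\|_B$.*

**Proof.** Let $w(t)=\min(bt,\eta\sqrt t)$. Direct integration gives $\int_0^{|J|}(w')^2\le\kappa^2$. Suppose first that $v$ is nonnegative and nonincreasing on $B=(0,|B|)$. Its level sets are intervals, so

$$\Big|\int_Bv\Delta\Big|\le\int_0^\infty w(|\{v>y\}|)\,dy=\int_Bvw'\le\kappa\|v\|_B.$$

In general, apply this to the positive and negative parts of $v$, after a translation or a reflection. ∎

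The next lemma is the main step. Its constant does not depend on how often $f$ and $g$ cross.

**Lemma 3.3.** *Let each of $f$ and $g$ be $k$-convex or $k$-concave on an open interval $I\supset J$, and let $\Delta=g-f$ satisfy (3.4). Then there is a continuous function $g^*$ on $I$, of the same convexity type as $g$, such that $g^*=g$ on $I\setminus J$ and*

$$\|g^*-f\|_J\le C\kappa.$$

**Proof.** By changing both signs, we may assume that $g$ is $k$-convex. Let $\mu_g$ be the measure $g^{(k)}$.

Suppose that $f$ is $k$-concave, or that the restriction of $\mu_g$ to $J$ has fewer than $k$ support points. Then $\Delta$ has at most $k^2$ intervals of monotonicity in $J$. Lemma 3.2 gives $\|\Delta\|_J^2\le C\kappa\|\Delta\|_J$, and we take $g^*=g$.

From now on, $\mu_f=f^{(k)}$ is a nonnegative measure and $\mu_g|_J$ has at least $k$ support points.

*Step 1: construction.* We solve the dual of a least squares problem. Integrated residuals play a similar role in Mammen (1991) and Groeneboom, Jongbloed and Wellner (2001). Minimize

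$$D(\Gamma)=\frac12\|\Gamma^{(k)}\|_J^2-(-1)^k\int_J\Delta\,\Gamma^{(k)}+\int_J\Gamma\,d\mu_g$$

over the nonnegative functions $\Gamma$ in the Sobolev space $W^{k,2}(J)$, without boundary conditions.

Along a minimizing sequence, both $\|\Gamma^{(k)}\|_J$ and $\int_J|\Gamma|\,d\mu_g$ are bounded. The second expression is a norm on the polynomials of degree less than $k$. By Taylor's formula the sequence is therefore bounded in $W^{k,2}(J)$. Since $D$ is convex and continuous, and the constraint set is closed and convex, a minimizer exists. Call it $\Gamma$.

Put $v=(-1)^k\Gamma^{(k)}$, and let $g^*=f+v$ on $J$ and $g^*=g$ on $I\setminus J$. For nonnegative $\varphi\in C_c^\infty(I)$, the derivative of $D$ at $\Gamma$ in the direction $\varphi|_J$ is nonnegative. Hence

$$(-1)^k\int_Ig^*\varphi^{(k)}=(-1)^k\int_J(v-\Delta)\varphi^{(k)}+\int_I\varphi\,d\mu_g\ge0.\tag{3.5}$$

Thus $g^{*(k)}\ge0$ on $I$. As $k\ge2$, $g^*$ has a continuous $k$-convex version, which we use.

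Differentiating $D(t\Gamma)$ at $t=1$ gives $\int_Jv(v-\Delta)=-\int_J\Gamma\,d\mu_g\le0$. Therefore

$$\|v\|_J^2\le\int_Jv\Delta.\tag{3.6}$$

Let $Z$ be the zero set of $\Gamma$. On an open subinterval of $J\setminus Z$, compactly supported variations of both signs are allowed, so equality holds in (3.5). There $g^*$ is a polynomial of degree less than $k$. It follows that $v=g^*-f$ is $k$-concave on such an interval, and has at most $k$ monotone pieces in it.

*Step 2: a comparison.* Let $B_1=[p,y]$ and $B_2=[z,q]$ be subintervals of $J$ with $y<z$. Suppose that each contains at least $k$ points of $Z$. We claim that

$$\|v\|_{[y,z]}^2\le C\big(\|v\|_{B_1}^2+\|v\|_{B_2}^2\big).\tag{3.7}$$

Choose a smooth $\chi$ with $0\le\chi\le1$, equal to $1$ outside $(p,q)$ and to $0$ on $[y,z]$, such that $|\chi^{(i)}|\le C|B_l|^{-i}$ on $B_l$ for $i\le k$.

By Rolle's theorem, each of $\Gamma,\dots,\Gamma^{(k-1)}$ has a zero in $B_l$. Hence $\|\Gamma^{(i)}\|_{B_l}\le|B_l|^{k-i}\|v\|_{B_l}$, and Leibniz's rule gives

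$$\|(\chi\Gamma)^{(k)}\|_{B_l}\le C\|v\|_{B_l}.\tag{3.8}$$

The function $(\chi-1)\Gamma$, extended by zero, lies in $W^{k,2}$ and has compact support in $I$. Integrating by parts and using $\Delta^{(k)}=\mu_g-\mu_f$, we obtain

$$0\le D(\chi\Gamma)-D(\Gamma)=\frac12\|(\chi\Gamma)^{(k)}\|_J^2-\frac12\|v\|_J^2+\int_J(\chi-1)\Gamma\,d\mu_f.$$

The last term is nonpositive, so $\|v\|_J\le\|(\chi\Gamma)^{(k)}\|_J$. The contributions from outside $[p,q]$ cancel, and (3.8) yields (3.7).

*Step 3: geometric decay.* The set $Z$ may be infinite. We show that $v$ decays geometrically as the zeros are counted inward from the two ends of $J$. The iteration is the hole-filling device of Widman (1971).

If $Z$ is empty, the lemma follows from Step 1 and Lemma 3.2. Otherwise let $p_0=\min Z$ and $q_0=\max Z$. Define recursively

$$p_{j+1}=\inf\{y:\ \#(Z\cap[p_j,y])\ge k\},\qquad q_{j+1}=\sup\{z:\ \#(Z\cap[z,q_j])\ge k\},$$

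with $\inf\emptyset=\infty$ and $\sup\emptyset=-\infty$. Each of $[p_j,p_{j+1})$ and $(q_{j+1},q_j]$ contains at most $k-1$ points of $Z$. Put $T_j=\|v\|_{[p_j,q_j]}^2$.

If $p_{j+1}\ge q_{j+1}$, put $E_j=[p_j,q_j]$ and stop. This interval contains at most $2k-1$ points of $Z$.

If $p_{j+1}<q_{j+1}$, put $E_j=[p_j,p_{j+1})\cup(q_{j+1},q_j]$. Apply (3.7) with $p=p_j$ and $q=q_j$, and let $y\downarrow p_{j+1}$ and $z\uparrow q_{j+1}$. This gives $T_{j+1}\le C(T_j-T_{j+1})$, that is,

$$T_{j+1}\le\rho\,T_j,\qquad\rho=C/(1+C)<1.$$

Hence $\|v\|_{E_j}\le\rho^{j/2}\|v\|_J$. If the recursion never stops, then $v=0$ almost everywhere on $\bigcap_j[p_j,q_j]$.

Put also $E_{-1}=J\setminus[p_0,q_0]$. By Step 1, each $E_j$ consists, apart from finitely many points, of at most $2k^2$ intervals on which $v$ is monotone. By (3.6) and Lemma 3.2,

$$\|v\|_J^2\le\sum_{j\ge-1}\int_{E_j}v\Delta\le C\kappa\sum_{j\ge-1}\|v\|_{E_j}\le C\kappa\|v\|_J.$$

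This proves the lemma. ∎

**Proof of Theorem 2.** With $A$ from (3.3), put

$$\theta=\frac1{4A},\qquad\tau=L\epsilon^2\log n,$$

where $L=L(k)\ge1$ will be chosen below. Note that $\tau\ge\epsilon^2\ge1/n$. Until $L$ is chosen, the constants $C$ do not depend on it.

*The partition.* Consider the levels $(1+\theta)^{-i}\max f$ for $0\le i\le\lceil\lambda_n/\log(1+\theta)\rceil$. Cut the line at the following points:

- the points $x_1,\dots,x_m$;
- the real zeros of the sign polynomials of $f$ and $g$;
- the endpoints of the monotone pieces of $f$;
- in each monotone piece, one point for each level that $f$ attains there.

This produces at most $C(k,N)(\lambda_n+m)$ open intervals. On each of them, each of $f$ and $g$ is $k$-convex or $k$-concave, according to the sign of its sign polynomial.

Call such an interval $I$ *heavy* if $P_f(I)>4\tau$. By (2.4), on a heavy interval there is an $a>0$ with

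$$a\le f\le(1+\theta)a.$$

Put $\ell=\tau/a$, so that $3\ell<|I|\le1/a$. Let $J$ be the compact interval obtained by removing a piece of length $\ell$ from each end of $I$. Each removed piece has $P_f$-probability at most $2\tau$.

*The replacement.* For $y\in J$, let $B_y\subset I$ be the closed interval of length $\ell$ with midpoint $y$. By (3.3) and (3.1),

$$g(y)\le AP_g(B_y)/\ell\le11Aa.$$

Put $b=11Aa$. Then $0\le f,g\le b$ on $J$, and (3.1) shows that $\Delta=g-f$ satisfies (3.4) with $\eta=4\epsilon\sqrt b$. Also $b^2|J|/\eta^2\le An$. Lemma 3.3 now gives a function $g^*$ on $I$ with

$$\|g^*-f\|_J^2\le Ca\epsilon^2\log n=Ca\tau/L.\tag{3.9}$$

*Positivity.* Let $y\in J$. By (3.9) and the Cauchy–Schwarz inequality,

$$\int_{B_y\cap J}|g^*-a|\le\theta a|B_y\cap J|+C\tau/\sqrt L.$$

The set $B_y\setminus J$ is empty or an interval, and $g^*=g$ on it. It splits into at most $2k$ intervals $E$ on which $g-a$ has one sign. For each of these, (3.1) gives

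$$\int_E|g-a|\le\theta a|E|+|P_g(E)-P_f(E)|\le\theta a|E|+C\tau/\sqrt L.$$

Adding these bounds and applying (3.3) to $g^*-a$, we find

$$|g^*(y)-a|\le Aa\big(\theta+C/\sqrt L\big).$$

Choose $L$ so that the right side is at most $a/2$. Then $g^*>0$ on $J$.

*Conclusion.* Make this replacement in every heavy interval, and put $g^*=g$ elsewhere. The function $g^*$ is continuous and nonnegative. It agrees with $g$ near every cut point, and in particular near each $x_i$. Since (2.1) is local, the sign polynomial of $g$ is also a sign polynomial of $g^*$.

On each $J$, (3.9) gives

$$\int_J(\sqrt{g^*}-\sqrt f)^2\le a^{-1}\|g^*-f\|_J^2\le C\tau.$$

If $B$ is a removed end piece or an interval that is not heavy, the corresponding integral is at most $P_f(B)+P_g(B)\le C\tau$, by (3.1). Summing,

$$\int(\sqrt{g^*}-\sqrt f)^2\le d^2,\qquad d^2=C(k,N)(\lambda_n+m)\tau.$$

Choose the constant in (2.5) so that $\delta_n\ge3d$. If $d>1/2$, then $\delta_n>\sqrt2$ and we may take $\tilde g=g$ and $c=1$.

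Otherwise put $c=\int g^*$ and $\tilde g=g^*/c$. The triangle inequality gives $|\sqrt c-1|\le d$. Hence $c>0$, $|c-1|\le3d$ and $H(f,\tilde g)\le2d$. Since $\tilde g\in\mathcal F$, the proof is complete. ∎

### 3.3 Proof of Theorem 3

Let $\tilde g$ be any member of $\mathcal F$ with $H(f,\tilde g)\le\delta_n$. The total variation distance between the laws of $n'$ observations from $f$ and from $\tilde g$ is at most $\sqrt{n'}\,H(f,\tilde g)\le\alpha$. So, under sampling from $f$, an honest competitor covers the corresponding feature of $\tilde g$ with probability at least $1-2\alpha>1/2$. In case (i) this gives

$$\operatorname{med}_f\underline T\le\tilde g(x)\le\operatorname{med}_f\overline T.$$

In cases (ii) and (iii) it shows that $\operatorname{med}_fT$ is at least the maximum of $\tilde g$, or its number of modes, respectively. These inequalities are nonrandom, and they hold for all such $\tilde g$.

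Now suppose that $f\in\mathcal C_n$, and let $g\in\mathcal C_n$. Apply Theorem 2 at the point $x$ for (i), at a point where $g$ is largest for (ii), and at all the modes of $g$ for (iii). At the chosen points $g=c\tilde g$ with $|c-1|\le\delta_n<1$. In case (iii), every mode of $g$ is a mode of $\tilde g$. Taking the infimum or supremum over $g\in\mathcal C_n$ proves the three statements. The last assertion follows from $\lambda_n=O(\log n)$. ∎

### 3.4 Proof of Theorem 4

We first show that the sign changes of a density near $f$ cannot gather in a short window.

**Lemma 3.4.** *Let $f$ be as in Theorem 4, and let $r\ge2$ be an integer with $N-s<2\lfloor r/2\rfloor$. There is an $h_0>0$ with the following property. If $g\in\mathcal F$ and $|P_g(B)-P_f(B)|\le h_0$ for all intervals $B$, then $g^{(k)}$ has at most $r-1$ sign changes on every compact interval of length at most $2h_0$.*

**Proof.** Suppose not. Then there are $g_i\in\mathcal F$ with $P_{g_i}\to P_f$ weakly, whose sign polynomials $\pi_i$ have at least $r$ zeros, counted with multiplicity, in intervals of length tending to zero.

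Put $r'=2\lfloor r/2\rfloor$ and choose $r'$ of these zeros $z_{il}$. Write

$$\pi_i=R_iS_i,\qquad S_i(y)=\prod_{l=1}^{r'}\frac{y-z_{il}}{1+|z_{il}|},\qquad\deg R_i\le N-r'.$$

Multiply $\pi_i$ by a positive number so that the coefficient vector of $R_i$ has norm one. Along a subsequence, $R_i\to R\ne0$ and $S_i\to S$. Here $S$ is a positive multiple of $(y-z)^{r'}$ for some $z$, or $S=1$ if the zeros go to infinity.

Passing to the limit in (2.1) gives $RSf^{(k)}\ge0$. Since $r'$ is even, $S$ is positive except at one point at most. By continuity $Rf^{(k)}\ge0$. Hence $s\le N-r'$, a contradiction. ∎

**Proof of (i) and (iii).** Take $\nu=0$ for (i) and $\nu=2$ for (iii), and put $r=k-\nu$. In both cases $0\le N-s<2\lfloor r/2\rfloor$, so that $r\ge2$. Let $h=(\log n/n)^{1/(2k+1)}$, and suppose that $f,g\in\mathcal C_n$. The $O$-terms below are nonrandom and uniform in $g$, $x$ and $t$.

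By (3.1) and Lemma 3.4, for all large $n$ both $f^{(k)}$ and $g^{(k)}$ have at most $r-1$ sign changes on every window $[x-h,x+h]$.

If $w$ is a fixed function of bounded variation supported in $[-1,1]$, integration by parts and (3.1) give

$$\int(g-f)(x+hu)\,w(u)\,du=O\big(\epsilon h^{-1/2}+\epsilon^2h^{-1}\big)=O(h^k).\tag{3.10}$$

For $f$, the quantities (2.2) satisfy $|b_j|\le h^k\sup|f^{(k)}|$. By (3.10), the corresponding quantities for $g$ are also $O(h^k)$. Apply Lemma 3.1 to $f$ and to $g$, and apply (3.10) with $w=W_r^{(\nu)}$. This yields

$$h^\nu\{V_{th}*(g-f)\}^{(\nu)}(x)=\int(g-f)(x+hu)V_t^{(\nu)}(u)\,du=O(h^k).$$

Letting $t\to0$, we see that the distribution $(g-f)^{(\nu)}$ is a bounded function, with supremum norm $O(h^{k-\nu})$. For $\nu=0$ this proves (i).

Under the condition of (iii), the conclusion holds for both $\nu=0$ and $\nu=2$, and $k\ge4$. Hence $g\in C^1$, and by Taylor's formula $g'-f'=O(h^{k-1})$ uniformly.

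The zeros of $f'$ in $J$ are finite in number and interior to $J$. Surround them by disjoint intervals in $J$ on which $f''$ is bounded away from zero. For large $n$, $g'$ is strictly monotone on each of these intervals and crosses zero once, in the same direction as $f'$. It has no zero elsewhere in $J$. This proves (iii).

**Proof of (ii).** The density $f$ has a sign polynomial $\pi$ of degree $s$ with $s$ simple real zeros. By Remark 2, $s\ge k\ge2$. So $\pi$ has a zero $z$ such that $\pi>0$ immediately to the left of $z$.

Let $Q$ be the density of the sum of $k$ independent uniform variables on $[-1,0]$. It is continuous, and $Q^{(k)}$ consists of the masses $(-1)^j\binom kj$ at the points $j-k$, for $j=0,\dots,k$. For $0<t<1$ and $\omega>0$, put

$$g(y)=(1-t)f(y)+\frac t\omega Q\Big(\frac{y-z}\omega\Big).$$

Then $g^{(k)}$ is $(1-t)f^{(k)}$ plus masses of sign $(-1)^j$ at the points $z_j=z-(k-j)\omega$. For small $\omega$, $\pi$ is positive at $z_0,\dots,z_{k-1}$ and vanishes at $z_k$. Therefore

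$$\pi(y)\prod_{j<k,\ j\text{ odd}}(y-z_j)^2$$

is a sign polynomial for $g$. Its degree is $s+2\lfloor k/2\rfloor\le N$, so $g\in\mathcal F$.

The laws of $n$ observations from $f$ and from $g$ differ by at most $nt$ in total variation. Also $\max g\ge t\omega^{-1}\max Q$. Hence, under sampling from $f$, an honest upper limit $T$ satisfies

$$\Pr\{T\ge t\omega^{-1}\max Q\}\ge1-\alpha-nt.$$

Letting first $\omega\to0$ and then $t\to0$ gives $\Pr\{T=\infty\}\ge1-\alpha$. ∎
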